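# Channel Gain Cartography From the Perimeter: When Low Rank Saves Radios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Low-rank models of the spatial loss field (SLF) have been proposed for building channel gain maps from few measurements. This paper determines how many radios such a model can save when they lie in a band of relative depth $w$ around the obstacles. The criterion is the worst-case mean-square error over links crossing the area, for unit-energy fields of rank $r$, with links nearly parallel to the grid axes down-weighted. For line-integral shadowing, $N$ positions chosen in advance, and a noise level between $N^{-O(1)}$ and $1/N$, the minimax error is $\min\{1/N,\ r/(N^2w)\}$ up to logarithmic factors. On a perimeter, rank-one fields are therefore as hard as arbitrary fields, even when every pair of radios is measured. Low rank starts to help at depth $r/N$. The perimeter obstruction is an explicit pair of rank-one fields whose difference is focused on a gap between radios. The lower bound, and the matching upper bound for $w\le r/N$, also hold in the normalized ellipse model with sufficiently thin ellipses.**

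***Index Terms*—Channel gain cartography, low-rank models, minimax lower bounds, RF tomography, sensor placement.**

## I. Introduction

A channel gain map predicts the attenuation between two locations at which no radio has been placed. Tomographic methods obtain it by writing the shadowing on a link as an integral of a spatial loss field (SLF) along a segment [2] or over an ellipse [3]. Lee, Kim, and Giannakis [1] modeled the SLF as a low-rank matrix plus sparse outliers, and gave batch and online solvers. Their real-data test used radios on the perimeter of a square.

A parameter count suggests a large gain from this model. An $n\times n$ matrix of rank $r$ has order $nr$ parameters, and $N$ radios provide order $N^2$ links. One might thus hope to use about $\sqrt{nr}$ radios instead of $n$. For recovery conditions, [1] refers to compressive principal component pursuit [4]. The random-measurement guarantees there do not cover links that share endpoints.

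The present work shows that on a perimeter this gain does not exist in the worst case, and finds the geometry needed to obtain it. Let the radios lie in a band of relative depth $w$ around the obstacles. Consider the line-integral model at the noise levels of Section II, with an error criterion that discounts axis-parallel links. The number of radios needed to reach squared error $1/n$, the accuracy of an $n\times n$ grid, is

$$\min\{n,\ \sqrt{nr/w}\}$$

up to logarithmic factors. The lower bound covers every estimator and every placement chosen in advance, including random ones. It also holds for the ellipse weights of [1] when the ellipses are thin.

The reason is an identity. For a point $z$, the function

$$\Big(\frac{x_2-z_2}{x_1-z_1}\Big)^{i\tau}=(x_1-z_1)^{-i\tau}\,(x_2-z_2)^{i\tau}$$

has rank one. It is constant on rays from $z$ and oscillates along every line that misses $z$. If $z$ lies between two perimeter radios, a windowed version is almost invisible to all measured links.

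Low-rank wireless tomography was also studied in [5]. The closest theoretical results concern complete projections. Vandermeulen [6] proved that $2r$ suitable exact projections identify every compactly supported measure of rank $r$. Alberti *et al.* [7] proved stable recovery of wavelet-sparse images from a number of random parallel or fan beams that is nearly linear in the sparsity. The bound below shows that rank cannot play the same role for stable recovery with perimeter radios. Classical sampling theory [8], [9] and the theory of invisible functions [10] impose no rank constraint. The minimax analysis of gain maps in [11] concerns fixed transmitters and bounds on local variation.

The estimator in Section IV-B uses several existing ideas. Fresh samples at each iteration, and measurement matrices of small spectral norm, are as in Gross [12]. The use of a known population quadratic form follows [13]. Dependence among links is handled by an averaging lemma in the spirit of [14], and by an overlap estimate of Córdoba's type [15].

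Section II states the problem and the main result. Section III constructs the hard fields, and Section IV gives the estimators. Section V concludes.

*Notations:* Bold capitals denote matrices, with spectral norm $\|\cdot\|$. For functions, $\|\cdot\|$ is the $L^2$ norm, and $\|f\|_*$ is the nuclear norm of the integral operator with kernel $f$. The symbol $|\cdot|$ denotes Euclidean norm, length, or area. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $N$ exceeds an absolute constant.

## II. System Model and Problem Statement

An SLF is a bounded Borel function $f$ vanishing outside $\Omega:=[-1/2,1/2]^2$. Let $\mathcal F_\infty$ be the set of SLFs with $\|f\|\le1$. Let $\mathcal F_r$ consist of those of the form $\sum_{i=1}^r u_i(x_1)v_i(x_2)$. Sampling such a field on a rectangular grid gives a matrix of rank at most $r$, and $\|f\|_*\le\sqrt r$.

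Let $\Gamma$ bound a convex set that contains the centered disc of radius 2 and lies in that of radius 3. A circle and the square $\partial[-2,2]^2$ are examples. The gauge of $\Gamma$, which equals $t$ on $t\Gamma$, is convex and $1/2$-Lipschitz. The radios lie in the band

$$\mathcal B:=\bigcup_{0\le t\le w}(1+t)\Gamma,\qquad 0\le w\le1.$$

The shadowing on link $(a,b)$ is given by one of

$$s_f(a,b):=\int_{[a,b]}f\qquad\text{(line model)},\tag{1}$$

$$s_f(a,b):=\frac1{\sqrt{2\delta|a-b|}}\int_{|x-a|+|x-b|<|a-b|+\delta}f(x)\,dx\qquad\text{(ellipse model)}.\tag{2}$$

Model (1) is that of [2], apart from a known factor $|a-b|^{-1/2}$. Model (2) is [1, (3)–(4)] multiplied by the constant $(2\delta)^{-1/2}$.

Both models have a common form. Let $o$, $e$, and $e^\perp$ be the midpoint, direction, and normal of the link. Then

$$s_f(a,b)=\frac\kappa2\int_{-1}^1\!\int_{-A}^A f(\gamma_v(u))\,m(u)\,du\,dv,\qquad \gamma_v(u):=o+ue+v\beta m(u)e^\perp.\tag{3}$$

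For (1), take $A=|a-b|/2$, $\beta=0$, and $m=\kappa=1$. For (2), take

$$A=\frac{|a-b|+\delta}{2},\quad \beta=\frac{\sqrt{2\delta|a-b|+\delta^2}}2,\quad m(u)=\sqrt{1-\frac{u^2}{A^2}},\quad \kappa=\sqrt{1+\frac{\delta}{2|a-b|}}.$$

We always assume $\delta\le c$. Then $\beta\le3\sqrt\delta$, and whenever $\gamma_v(u)\in\Omega$ one has $|u|\le A-1$, $A\le7$, $m(u)\ge1/3$, and $1\le\kappa\le2$.

The $N$ positions are chosen before measuring, possibly at random. Every pair reports $\check s(a,b)=s_f(a,b)+\epsilon_{ab}$, with independent $\mathcal N(0,\nu^2)$ noise and $0<\nu\le1$. Repeating all readings $T$ times amounts to dividing $\nu^2$ by $T$. The pathloss is known, so predicting gain means predicting shadowing. Put $L:=\log(N/\nu)$.

An oriented line $\ell=(\theta,p)$ has direction $e_\theta=(\cos\theta,\sin\theta)$ and passes through $pe_\theta^\perp$. Let $\mathcal L$ be the set of lines with $|p|\le1$, with measure $d\ell=d\theta\,dp$. It includes all lines meeting $\Omega$. Write $s_f(\ell)$ for the shadowing on the chord of $\Gamma$ along $\ell$. The minimax error is

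$$\mathcal E(r,w):=\inf_{\text{placement},\ \hat s}\ \sup_{f\in\mathcal F_r}\ \mathbb E\int_{\mathcal L}\omega(\ell)\,\big(\hat s(\ell)-s_f(\ell)\big)^2d\ell,\qquad \omega(\ell):=|\sin\theta\cos\theta|.\tag{4}$$

The weight $\omega$ favors the low-rank model. Proposition 2 will show that without it, in the line model, low rank saves at most logarithmic factors at every depth. Abbreviate $Sf:=\sqrt\omega\,s_f$, and set

$$\Psi:=\min\Big\{\frac1N,\ \frac r{N^2w}\Big\},$$

with $\Psi=1/N$ for $w=0$.

**Theorem 1:** *Let $1\le r\le N$ and $\nu\le1/N$. In the line model,*

$$c\,\Psi/L^4\ \le\ \mathcal E(r,w)\ \le\ C\,\Psi\log^{11}N.$$

*In the ellipse model with $\sqrt\delta\le c\Psi/L^2$, the lower bound holds for all $w$, and the upper bound holds for $w\le r/N$.*

*Proof:* Combine Propositions 1, 3, and 4 below. ■

For $\nu\ge N^{-O(1)}$, the two bounds differ by a power of $\log N$.

## III. Lower Bounds via Focused Fields

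### A. Construction

Fix $r\le N$, an integer $k\ge\log N$, and a focus $z\in\Gamma$ with polar angle in $[7\pi/6,4\pi/3]$. Then $z_1,z_2\in[-3,-1]$. With $c_0$ a small absolute constant, define

$$d:=\Big\lceil\frac rk\Big\rceil,\qquad \rho:=\frac{c_0}N,\qquad \Lambda:=c_0\min\Big\{1,\frac d{Nw}\Big\},\qquad \tau:=\frac{3200k}{\rho\Lambda}.$$

Introduce a window, a phase, and an angular profile:

$$\chi(t):=(1-t^2)_+^k,\qquad \Phi(x):=\log\Big(1-\frac{x_2}{z_2}\Big)-\log\Big(1-\frac{x_1}{z_1}\Big),\qquad P(t):=\Big(\frac{\sin(dt/4\Lambda)}{d\sin(t/4\Lambda)}\Big)^k.$$

The focused field is

$$h(x):=\chi(x_1/\Lambda)\,\chi(x_2/\Lambda)\,P(\Phi(x))\cos(\tau\Phi(x)).\tag{5}$$

Oscillation hides $h$ from lines that miss $z$ by more than $\rho$. The profile $P$ uses the available rank to confine the remaining lines to an angle of order $\Lambda/d$. This beam has width of order at most $1/N$ throughout the band near $z$, so it fits between radios.

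**Lemma 1:** *In the line model, or in the ellipse model with $\sqrt\delta\le c/\tau$, the following hold.*

(p1) *The rank of $h$ is at most $2r$, and $\|h\|^2\le C\Lambda^2/d$.*

(p2) *If the polar angles of $a,b\in\mathcal B$ both differ from that of $z$ by at least $1/(10N)$, then $|s_h(a,b)|\le C\Lambda e^{-k}$.*

(p3) *$\|Sh\|^2\ge c\Lambda^2/(d\tau k^{3/2})$. Moreover, $s_h\ge c\Lambda/\sqrt k$ on a set of chords from $z$ of angular measure at least $c\Lambda/(d\sqrt k)$.*

*Proof:* See Appendix A.

The case $r=1$, $w=0$ gives a bounded example.

**Corollary 1:** *Place $N$ radios anywhere on $\Gamma$, and let $k\ge\log N$ be an integer. In the ellipse model assume $\sqrt\delta\le c/(kN)$. There exist $z\in\Gamma$ and rank-one fields $f_0,f_1$, bounded by one, whose gains differ by at most $Ce^{-k}$ on every measured link. Their gains from $z$ differ by at least $c/\sqrt k$ on a set of directions of measure at least $c/\sqrt k$.*

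*Proof:* The radios exclude polar angles of total measure at most $1/5<\pi/6$, so some $z$ satisfies the hypothesis of (p2) for all pairs. Here $P=1$ and $\Lambda=c_0$. With $\phi_j:=\tau\log(1-x_j/z_j)$ and $\chi_j:=\chi(x_j/\Lambda)$, take

$$f_0:=(\chi_1\cos\phi_1)(\chi_2\cos\phi_2),\qquad f_1:=-(\chi_1\sin\phi_1)(\chi_2\sin\phi_2).$$

Then $f_0-f_1=h$, and Lemma 1 applies. ■

Adding the indicator of $\Omega$ to both fields gives a nonnegative example of rank at most two.

### B. Minimax Bounds

**Proposition 1:** *Let $1\le r\le N$ and $0<\nu\le1$. In the line model, or in the ellipse model with $\sqrt\delta\le c\Psi/L^2$, it holds that $\mathcal E(r,w)\ge c\Psi/L^4$.*

*Proof:* Take $k=\lceil3L\rceil$. Since $1/\tau\ge c\Psi/k^2$, Lemma 1 applies. Every placement excludes less than half of the admissible polar angles. By Fubini's theorem, for any random placement there is a fixed $z$ such that, with probability at least $1/2$, all pairs satisfy the hypothesis of (p2). Condition on such a placement.

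Let $g:=c\sqrt d\,h/\Lambda$, so that $\|g\|\le1$. Splitting its singular value decomposition gives $g=f_0-f_1$ with $f_0,f_1\in\mathcal F_r$. The mean readings under these fields differ by at most $C\sqrt Ne^{-k}$ on each link. The Kullback–Leibler divergence between the two data laws is thus at most $CN^3e^{-2k}/\nu^2\le CN^{-3}$, and their total variation distance is at most $1/2$.

We finish with Le Cam's two-point argument. For any prediction, the losses under $f_0$ and $f_1$ sum to at least $\|Sg\|^2/2$. Integrating against the smaller of the two data densities, and then over placements, gives

$$\mathcal E(r,w)\ge c\|Sg\|^2\ge \frac c{\tau k^{3/2}}\ge \frac{c\Psi}{L^4}.\qquad■$$

A simpler obstruction, a thin layer parallel to an axis, explains the weight in (4).

**Proposition 2:** *In the line model with $\omega$ replaced by 1, the minimax error is at least $c/(NL^3)$ for all $r\ge1$ and $w\in[0,1]$.*

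*Proof:* See Appendix B.

*Remark 1 (Sparse Component):* The lower bounds hold for every class containing $\mathcal F_r$, and hence for low-rank-plus-sparse fields. They apply to the solvers of [1] on any grid, when the data obey (1) or (2) under the stated conditions. Conversely, $s$ outlying pixels raise the rank by at most $s$, so the upper bounds apply to unit-energy fields of this kind with $r+s$ in place of $r$.

## IV. Matching Estimators

### A. Perimeter Radios

Divide $\Gamma$ into $N$ arcs of equal length, and place one radio uniformly and independently in each. Predict the shadowing on a chord by the reading between the radios in the two arcs containing its endpoints.

**Proposition 3:** *In either model, this rule has expected error at most $C(N^{-1}\log^2N+\nu^2)$ for every $f\in\mathcal F_\infty$, even with $\omega$ replaced by 1.*

*Proof:* See Appendix C.

Under the hypotheses of Theorem 1 with $w\le r/N$, no method exploiting low rank can therefore beat table lookup by more than a power of $L$ in worst-case error.

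### B. Radios in a Band

Consider the line model with $w>0$. For $g=u(x_1)v(x_2)$, the Cauchy–Schwarz inequality gives $\sqrt{\omega(\ell)}\,|s_g(\ell)|\le\|u\|\|v\|$. Hence

$$|Sg(\ell)|\le\|g\|_*.\tag{6}$$

Use an $n\times n$ pixel grid with $n=N^2$. Identify a pixelwise constant field $g$ with its matrix in the orthonormal pixel basis. Then $Sg(\ell)=\langle\mathbf W_\ell,g\rangle$ for a known matrix with $\|\mathbf W_\ell\|\le1$. Let $\mathcal C$ be the set of pixel fields with $\|g\|_*\le\sqrt r$.

A line with $|p|\le3/2$ meets $\mathcal B$ first in a segment $I^-(\ell)$ and then in a segment $I^+(\ell)$. The gauge is at most $3/4$ at the point of $\ell$ nearest the origin. By convexity, its slope on these segments lies between $1/12$ and $1/2$ in magnitude. Thus $2w\le|I^\pm|\le12w$. Also, $cw\le|\mathcal B|\le Cw$.

Let $\ell_{ab}$ be the line oriented from $a$ to $b$. If $\ell_{ab}\in\mathcal L$, $a\in I^-$, and $b\in I^+$, define

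$$\psi(a,b):=\frac{|\mathcal B|^2}{|a-b|\,|I^-|\,|I^+|}\le C.$$

Otherwise set $\psi(a,b):=0$. This symmetric weight converts uniformly random pairs into the measure $d\ell$.

The estimator repeatedly backprojects the residuals of fresh radios and solves a convex problem. It omits radios whose residuals are unusually large, which happens near a focus of the current error. Its parameters are

$$\lambda:=\log N,\quad J:=\lceil4\lambda\rceil,\quad J':=\lceil24\lambda\rceil,\quad K:=\Big\lfloor\frac N{3JJ'}\Big\rfloor,\quad Q:=C_1\lambda^2,\quad \eta:=\frac{C_2r\lambda^7}{wK^2},$$

where $C_1$ and then $C_2$ are chosen large. One run is listed in Table I. All positions can be drawn in advance.

**TABLE I. One Run of the Band Estimator**

> Initialize $f^{(0)}=0$ and $\varepsilon_0^2=4\pi r$. For $j=0,\dots,J-1$:
>
> **[S1]** Take fresh radios $a_i,b_i,z_i$, $1\le i\le K$, independent and uniform in $\mathcal B$. Form the residuals $y(a,b):=\sqrt{\omega(\ell_{ab})}\,[\check s(a,b)-s_{f^{(j)}}(a,b)]$.
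>
> **[S2]** For each $a\in\{a_i\}\cup\{b_i\}$, let $\hat u(a):=K^{-1}\sum_i\psi(a,z_i)|y(a,z_i)|$. Set $t(a)=1$ if $\hat u(a)\le Q\varepsilon_j/\sqrt w$, and $t(a)=0$ otherwise.
>
> **[S3]** Set $\mathbf Y:=K^{-2}\sum_{i,i'}t(a_i)\,t(b_{i'})\,\psi(a_i,b_{i'})\,y(a_i,b_{i'})\,\mathbf W_{\ell_{a_ib_{i'}}}$.
>
> **[S4]** Choose $f^{(j+1)}\in\arg\min_{g\in\mathcal C}\ \|S(g-f^{(j)})\|^2-2\langle\mathbf Y,g\rangle$, and set $\varepsilon_{j+1}^2:=\varepsilon_j^2/2+\eta$.

The $K^2$ terms in [S3] share $2K$ endpoints, so a direct concentration bound gives fluctuations of order $K^{-1/2}$. The next lemma splits the fluctuation in two. The iteration absorbs one part, and the other has spectral norm of order $1/(K\sqrt w)$, up to logarithms.

**Lemma 2:** *Let $f\in\mathcal F_r$, $r\le N$, and $\nu\le1/N$. Condition on the past, put $G:=S(f-f^{(j)})$ and $\varepsilon:=\varepsilon_j$, and suppose $\|G\|\le\varepsilon$. Then*

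$$\mathbf Y=\int_{\mathcal L}(G+\Delta)(\ell)\,\mathbf W_\ell\,d\ell+\mathbf Z,\qquad \mathbb E\|\Delta\|^2\le\frac{C\sqrt\lambda}Q\varepsilon^2,\qquad \mathbb E\|\mathbf Z\|^2\le\frac{C\lambda^2Q^2}{wK^2}\varepsilon^2.$$

*Proof:* See Appendix D.

The final estimate uses the median device of [16]. Perform $J'$ independent runs. Select an output within $2\varepsilon_J$, in the distance $\|S(\cdot-\cdot)\|$, of more than half of the outputs. If none exists, select any output. Predict with the shadowing of the selected field.

**Proposition 4:** *In the line model with $w>0$, $r\le N$, and $\nu\le1/N$, this estimator has expected error at most $Cr\log^{11}N/(N^2w)$ for every $f\in\mathcal F_r$.*

*Proof:* Let $f^\circ$ be the pixel average of $f$. Averaging composes the operator $f$ with orthogonal projections, so $f^\circ\in\mathcal C$. The Radon transform is bounded from $H^{-1/2}$ to $L^2$ on functions supported in the unit disc [8, Thm. II.5.1]. Poincaré's inequality and duality give $\|f-f^\circ\|_{H^{-1}}\le C/n$. Interpolating with $\|f-f^\circ\|\le1$ yields $\|S(f-f^\circ)\|^2\le C/n$.

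Suppose $\|S(f-f^{(j)})\|\le\varepsilon_j$. By Lemma 2, the cost in [S4] equals $\|S(g-f)-\Delta\|^2-2\langle\mathbf Z,g\rangle$ plus a constant. Comparison with $g=f^\circ$ gives

$$\|S(f^{(j+1)}-f)\|^2\le C/N^2+6\|\Delta\|^2+8\sqrt r\,\|\mathbf Z\|.$$

By Markov's inequality, with probability at least $1-1/(4J)$,

$$\|\Delta\|^2\le\varepsilon_j^2/24\qquad\text{and}\qquad\|\mathbf Z\|^2\le C\lambda^7\varepsilon_j^2/(wK^2).$$

On this event, the new squared error is at most $\varepsilon_j^2/2+\eta=\varepsilon_{j+1}^2$.

Each run therefore ends within $\varepsilon_J$ of $f$ with probability at least $3/4$, where $\varepsilon_J^2\le4\pi r2^{-J}+2\eta\le C\eta$. By Hoeffding's inequality, a majority of runs succeed except with probability $N^{-3}$. The selected output is then within $3\varepsilon_J$ of $f$. Otherwise its loss is at most $16\pi r$, by (6). Finally, $K\ge cN/\lambda^2$. ■

## V. Conclusion

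For line-integral shadowing at the stated noise levels, the worst-case value of a low-rank prior depends on the depth of the deployment. Up to logarithms, it saves no radios below depth $r/N$. Above that depth, $N$ radios attain the error that a parameter count predicts for $N^2w$ links.

For the ellipse model, two cases remain open: achievability for $w>r/N$, and lower bounds for ellipses wider than Proposition 1 allows. The results concern the integrals (1) and (2); they make no claim about data generated exactly by the grid sum [1, (5)]. They are worst-case and asymptotic, and do not conflict with the gains observed in [1] on particular scenes.

## Appendix

### A. Proof of Lemma 1

An oscillatory integral estimate is established first.

**Lemma 3:** *Let $\xi_1,\xi_2,m,\phi$ be holomorphic near the rectangle $\{u+it:u_1\le u\le u_2,\ |t|\le\Lambda\}$ and real on $[u_1,u_2]$. Suppose that $|\xi_j'|\le2/\Lambda$, $|m|\le2$, and $|\mathrm{Re}\,\phi'|\ge80k/\Lambda$ on the rectangle. Suppose also that $\max_j|\xi_j|\le1$ on $[u_1,u_2]$, with equality at both endpoints. Then*

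$$\Big|\int_{u_1}^{u_2}(1-\xi_1^2)^k(1-\xi_2^2)^k\,m\,e^{i\phi}\,du\Big|\le2(u_2-u_1+2\Lambda)e^{-k}.$$

*Proof:* By conjugation, assume $\mathrm{Re}\,\phi'>0$. Move the contour to the other three sides of the upper half of the rectangle. At height $v\Lambda$, one has $|e^{i\phi}|\le e^{-80kv}$ and $|1-\xi_j^2|\le10$. On each vertical side, one of the factors $|1-\xi_j^2|$ is at most $8v$. The integrand there is at most $2(80ve^{-80v})^k\le2e^{-k}$. On the top side it is at most $2(100e^{-80})^k\le2e^{-k}$. ■

Let $\mathcal D:=[-\Lambda,\Lambda]^2$ and $\alpha:=18\Lambda/d$. On $\mathcal D$, $|\Phi|\le4\Lambda$. Expanding the Dirichlet kernel shows that $P(t)\cos\tau t$ is a convex combination of $k(d-1)+1\le r$ functions $\cos\tau_jt$, where

$$|\tau_j-\tau|\le kd/(4\Lambda)\le\tau/2.$$

The inequalities $|\sin u|\ge2|u|/\pi$ for $|u|\le\pi/2$ and $\cos u\ge1-u^2/2$ give

$$|P(t)|\le e^{-k}\ \text{ for }\alpha\le|t|\le4\Lambda,\qquad P(t)\ge\tfrac12\ \text{ for }|t|\le\frac{\Lambda}{d\sqrt k}.\tag{7}$$

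*Proof of* (p1). Each $\cos(\tau_j\Phi)$ has rank at most two. The set $\mathcal D\cap\{|\Phi|\le\alpha\}$ has area at most $C\Lambda\alpha$. Hence $\|h\|^2\le C\Lambda\alpha+4\Lambda^2e^{-2k}\le C\Lambda^2/d$.

*Proof of* (p2). Let $\ell$ be the line through $a,b$, and fix a curve $\gamma=\gamma_v$ in (3). Each coordinate of $\gamma$ is convex or concave. Thus $\{u:\gamma(u)\in\mathcal D\}$ consists of at most four intervals, each of length at most $3\Lambda$.

Suppose first that $\mathrm{dist}(z,\ell)\ge\rho$. On the rectangle of Lemma 3 over one of these intervals, $m$ is holomorphic with $|m|\le2$ and $|m'|\le C$, because $|u|\le A-1$. There,

$$(\Phi\circ\gamma)'=\frac{\det(\gamma-z,\gamma')}{(\gamma_1-z_1)(\gamma_2-z_2)}=\frac{\pm\,\mathrm{dist}(z,\ell)+O(\beta)}{z_1z_2+O(\Lambda)}.\tag{8}$$

Since $\beta/\rho$ and $\Lambda$ are small, the real part has magnitude at least $\rho/20$. Lemma 3 applies with $(\xi_1,\xi_2)=\gamma/\Lambda$ and $\phi=\tau_j\Phi\circ\gamma$. Averaging over $j$ and $v$ gives $|s_h|\le C\Lambda e^{-k}$.

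Suppose next that $\mathrm{dist}(z,\ell)<\rho$. By (7), it suffices to show that $|\Phi(x)|>\alpha$ at every $x\in\mathcal D$ on the curve. Assume otherwise. Up to an additive constant, $\Phi(x)$ is the log-tangent of the polar angle of $x-z$. So $x-z$ makes an angle at most $\alpha$ with $-z$. Since $\ell$ passes within $\beta\le\rho$ of $x$ and within $\rho$ of $z$, it makes an angle at most $C(\alpha+\rho)$ with the line through $0$ and $z$.

The segment $[a,b]$ passes near the origin. One endpoint, say $a$, can therefore be written as $a=tz+z'$ with $t>0$ and $z'\perp z$. It satisfies

$$|z'|\le C\rho+C(\alpha+\rho)|t-1|.$$

The gauge of $a$ lies in $[1,1+w]$ and differs from $t$ by at most $|z'|/2$. Hence $|t-1|\le w+|z'|/2$. As $\alpha+\rho\le19c_0$, it follows that

$$|z'|\le C(\rho+\alpha w)\le Cc_0/N,\qquad t\ge1/2,$$

with $C$ independent of $c_0$. For small $c_0$, the polar angles of $a$ and $z$ then differ by less than $1/(10N)$, a contradiction.

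*Proof of* (p3). Describe a line by its intercept $y_0$ on the $x_2$-axis and its vertical offset $\zeta$ from $z$. Put $t:=\Phi(0,y_0)$. Near $(t,\zeta)=(0,0)$, the measure $\omega\,d\ell$ is comparable to $dt\,d\zeta$. Consider the lines with

$$|t|\le\frac{c\Lambda}{d\sqrt k},\qquad \cos\tau t\ge\frac12,\qquad |\zeta|\le\frac c{\tau\Lambda}.$$

The middle condition holds on at least a fifth of any interval centered at zero. These lines thus have weighted measure at least $c/(d\tau\sqrt k)$.

By the first equality in (8), applied to the line itself, every point of $\mathcal D$ within $\beta$ of such a line satisfies

$$|\Phi-t|\le C(|\zeta|\Lambda+\beta)\le1/(4\tau).$$

At these points $\cos\tau\Phi\ge1/4$, and $P(\Phi)\ge1/2$ by (7). The integrand in (3) is therefore nonnegative. Each curve $\gamma_v$ spends a parameter length at least $c\Lambda/\sqrt k$ in the square $|x_1|,|x_2|\le\Lambda/(2\sqrt k)$, where both windows are at least $3/4$. So $s_h\ge c\Lambda/\sqrt k$ on all these lines. Integration gives the first claim, and $\zeta=0$ gives the second. ■

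### B. Proof of Proposition 2

Let $k=\lceil3L\rceil$, $\rho=1/(100N)$, and $\tau=80k/\rho$. By averaging, there is $y_0\in[-1/4,1/4]$ such that, with probability at least $1/2$, no radio has height within $10\rho$ of $y_0$. Define

$$g(x):=(2\rho)^{-1/2}\chi(2x_1)\,\chi\Big(\frac{x_2-y_0}\rho\Big)\cos\big(\tau(x_2-y_0)\big)\in\mathcal F_1.$$

On that event, a link meeting the support has slope at least $\rho$ in magnitude, since all radios lie within distance 6 of the origin. Parametrize it by $x_2$, so that arc length is at most $(2/\rho)\,dx_2$. Lemma 3 with $\Lambda=\rho$ gives $|s_g|\le C\sqrt Ne^{-k}$.

Now consider the lines $x_2=y_0+t+qx_1$ with $|t|\le\rho/(4\sqrt k)$, $\cos\tau t\ge1/2$, and $|q|\le1/(4\tau)$. On these the cosine in $g$ is at least $1/4$ throughout $\Omega$, so $s_g\ge c/\sqrt{\rho k}$. They have measure at least $c\rho/(\tau\sqrt k)$. Thus $\int s_g^2\,d\ell\ge c/(Nk^{5/2})$. Apply the two-point argument of Proposition 1 to $g$ and $0$. ■

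### C. Proof of Proposition 3

Parametrize $\Gamma$ by arc length, and let $\mathcal U$ be the set of pairs $(a,b)$ whose line has $|p|\le3/2$. Such lines cross $\Gamma$ at angles bounded away from zero, because supporting lines of $\Gamma$ avoid the open disc of radius 2. Hence $(a,b)\mapsto(\theta,p)$ is bi-Lipschitz on $\mathcal U$.

Call a product of two arcs a cell. Every cell containing a chord in $\mathcal L$ lies in $\mathcal U$. Its measured pair is uniform in the cell. The expected integrated error on the cell is therefore

$$2\int_{\rm cell}(s_f-\bar s_f)^2+\nu^2|{\rm cell}|,$$

where $\bar s_f$ is the cell mean. Split $f=f_{\rm lo}+f_{\rm hi}$ at frequency $|\xi|=N$. By Poincaré's inequality, the total error is at most

$$C\big(\|s_{f_{\rm hi}}\|_{L^2(\mathcal U)}^2+N^{-2}\|\nabla s_{f_{\rm lo}}\|_{L^2(\mathcal U)}^2+\nu^2\big).\tag{9}$$

Let $\lambda=\log N$ and $\vartheta=1/2-1/\lambda$. Write $M_g(\ell)$ for the $H^{-\vartheta}(\mathbb R)$ norm of $g$ restricted to $\ell$. Plancherel's theorem and $\int|\cos\theta|^{-2\vartheta}d\theta\le C\lambda$ give

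$$\iint M_g^2\,d\theta\,dp\le C\lambda\int|\hat g(\xi)|^2(1+|\xi|)^{-2\vartheta}d\xi.\tag{10}$$

Rewrite (3) as

$$s_g=\frac{\kappa A}2\iint g(o+Aue+\beta ve^\perp)\,du\,dv,$$

over the unit disc in the ellipse model and over $[-1,1]^2$ in the line model. All coefficients have bounded derivatives in $(a,b)$. Thus $s_g$ is an average over $v$ of integrals of $g$ along $\ell_v:=(\theta,p+\beta v)$. Its first derivatives are sums of such averages for $g$, $\partial_1g$, and $\partial_2g$.

In each of these line integrals, the weight is a bounded affine function restricted to a bounded interval. Its Fourier transform is $O(1/(1+|\sigma|))$, so its squared $H^\vartheta$ norm is at most $C\lambda$. The integral of a function $g$ against it is therefore at most $C\sqrt\lambda\,M_g(\ell_v)$.

The map $\ell\mapsto\ell_v$ is bi-Lipschitz, because $\nabla\beta=O(\sqrt\delta)$. By (10), each of the first two terms of (9) is at most $C\lambda^2N^{-2\vartheta}\le C\lambda^2/N$. ■

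### D. Proof of Lemma 2

Functions on $\mathcal L$ are extended by zero. Let $\mu(\ell):=|\mathcal B|/|I^-(\ell)|\le C$. For a function $t$ on $\mathcal B$, let $t^\pm(\ell)$ be its mean over $I^\pm(\ell)$.

Let $\Theta(a)$ be the set of directions making an obtuse angle with the bisector of the quadrant containing $a$. A line of $\mathcal L$ through $a\in\mathcal B$ has direction within $30^\circ$ of $\pm a$. So $a\in I^-(\ell)$ exactly when $\theta\in\Theta(a)$. Define the fan integral

$$\mathsf TF(a):=\int_{\Theta(a)}(\mu F)(\theta,a\cdot e_\theta^\perp)\,d\theta.$$

For $a,b$ uniform in $\mathcal B$, polar coordinates about $a$ and Fubini's theorem give

$$\mathbb E_b[\psi(a,b)t(b)F(\ell_{ab})]=\mathsf T(t^+F)(a),\qquad \mathbb E_a[t(a)\,\mathsf TF(a)]=\int t^-F\,d\ell.\tag{11}$$

For $M\ge2$, define a smoothed version by

$$\mathsf T_MF(a):=\int q_M(a,\ell)F(\ell)\,d\ell,\qquad q_M(a,\ell):=\frac M2\,\mu(\ell)\,\mathbf 1\{\theta\in\Theta(a),\ \mathrm{dist}(a,\ell)\le1/M\}.$$

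**Lemma 4:** *For every square-integrable scalar- or vector-valued $F$ and every $\ell\in\mathcal L$,*

$$\mathbb E_a|(\mathsf T-\mathsf T_M)F(a)|^2\le\frac{C\|F\|^2}{wM},\tag{12}$$

$$\mathbb E_a\,q_M(a,\ell)^2\le CM,\tag{13}$$

$$(\mathsf T_M|F|)^-(\ell)\le C\sqrt{\frac{\log M}w}\,\|F\|.\tag{14}$$

*Proof:* For (12), work componentwise and on one quadrant, where $\Theta$ is fixed. Let $\mathsf R$ be the Radon transform. There $(\mathsf T-\mathsf T_M)F=\mathsf R^*F_1$, where $F_1$ is obtained from $\mu\mathbf 1_\Theta F$ by the Fourier multiplier $1-\sin(\sigma/M)/(\sigma/M)$ in $p$. The Fourier slice theorem gives $\iint|\sigma||\widehat{\mathsf Rg}|^2=C\|g\|^2$. By duality,

$$\|\mathsf R^*F_1\|_{L^2(\mathbb R^2)}^2\le C\iint|\sigma|^{-1}|\hat F_1|^2\,d\sigma\,d\theta\le C\|F\|^2/M.$$

The density of $a$ is at most $C/w$, which proves (12).

For (13), the strip within $1/M$ of $\ell$ meets $\mathcal B$ in area at most $Cw/M$. Its probability is thus at most $C/M$.

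For (14), let $\ell'=(\theta',p')$ and $v:=|\sin(\theta-\theta')|$. The integral of $q_M(\cdot,\ell')$ over $I^-(\ell)$ is at most $C\min\{wM,1/v\}$. For fixed $\theta'$, it vanishes outside a set of $p'$ of length $C(wv+1/M)$. Its squared $L^2(d\ell')$ norm is therefore at most

$$Cw\int\min\{wM,1/v\}\,d\theta'\le Cw\log M.$$

Apply Cauchy–Schwarz and divide by $|I^-(\ell)|\ge2w$. ■

We also use the following inequality [17, Thm. I]. For independent centered $n\times n$ random matrices, with $n=N^2$,

$$\mathbb E\Big\|\sum_i\mathbf X_i\Big\|^2\le C\lambda\max\Big\{\Big\|\sum_i\mathbb E\mathbf X_i\mathbf X_i^{\top}\Big\|,\Big\|\sum_i\mathbb E\mathbf X_i^{\top}\mathbf X_i\Big\|\Big\}+C\lambda^2\,\mathbb E\max_i\|\mathbf X_i\|^2.\tag{15}$$

In particular, the left side is at most $C\lambda^2\sum_i\mathbb E\|\mathbf X_i\|^2$.

Note that $\varepsilon\ge1/N\ge\nu$, and that $|G|\le2\sqrt r$ by (6). By (11), $\mathbb E[\psi^2y^2]\le C\varepsilon^2$ for a random pair. Put $u:=\mathsf T|G|$. Then

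$$u(a)\le\mathbb E[\hat u(a)\mid a]\le u(a)+C\nu,\qquad \mathbb E\big(\hat u(a)-\mathbb E[\hat u(a)\mid a]\big)^2\le C\varepsilon^2/K.\tag{16}$$

Condition on the auxiliary radios $\{z_i\}$. Attach to each $a_i$ and $b_i$ the noise on its links to them. The resulting $2K$ objects are independent and identically distributed. Let $\bar t(a)$ be the conditional probability that a radio at $a$ is retained in [S2].

The quantities $\psi$, $G$, and $\mathbf W$ are unchanged when a link is reversed. By (11), Hoeffding's decomposition of $\mathbf Y$ is

$$\mathbf Y=\bar{\mathbf U}+\frac1K\sum_i(\mathbf U_i-\bar{\mathbf U})+\frac1K\sum_i(\mathbf U_i'-\bar{\mathbf U})+\frac1{K^2}\sum_{i,i'}\mathbf D_{ii'}.$$

Here

$$\bar{\mathbf U}=\int\bar t^-\bar t^+G\,\mathbf W\,d\ell,\qquad \mathbf U_i=t(a_i)\,\mathsf T(\bar t^+G\mathbf W)(a_i),$$

and $\mathbf U_i'$ is the same expression at $b_i$. The remainder $\mathbf D_{ii'}$ includes the noise on link $(a_i,b_{i'})$, and is centered given either of its two objects. The terms are bounded in turn, with a final average over the auxiliary radios.

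*1) Bias.* Assign $\Delta_0:=(\bar t^-\bar t^+-1)G$ to $\Delta$. Reversal symmetry, Markov's inequality, and (16) give

$$\mathbb E\|\Delta_0\|^2\le2\,\mathbb E\int G^2(1-\bar t^-)\,d\ell\le\frac{2\sqrt w}{Q\varepsilon}\int G^2(u^-+C\nu)\,d\ell.$$

Write $u=\mathsf T_{N^6}|G|+u_1$. By (14), the first term has mean at most $C\varepsilon\sqrt{\lambda/w}$ on every $I^-(\ell)$. By (11) and (12),

$$\int G^2|u_1|^-\,d\ell\le Cr\,\mathbb E_a|u_1|\le\frac{Cr\varepsilon}{N^3\sqrt w}\le\frac{C\varepsilon^3}{\sqrt w}.$$

Thus $\mathbb E\|\Delta_0\|^2\le C\varepsilon^2\sqrt\lambda/Q$.

*2) Smooth part of the single sums.* The two single sums have the same law, so consider the first. Let $M:=K/Q\ge2$ and $G_1:=\bar t^+G$. Split

$$\mathbf U_i=\int t(a_i)\,q_M(a_i,\ell)\,G_1(\ell)\,\mathbf W_\ell\,d\ell+\mathbf X_i,\qquad \mathbf X_i:=t(a_i)\,(\mathsf T-\mathsf T_M)(G_1\mathbf W)(a_i).$$

The centered average of the integrals has the form $\int\Delta_1\mathbf W\,d\ell$. By conditional independence and (13),

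$$\mathbb E\|\Delta_1\|^2\le CM\varepsilon^2/K=C\varepsilon^2/Q.$$

Assign $\Delta_1$ to $\Delta$.

*3) Rough part of the single sums.* For a unit vector $v$, apply (12) to $G_1\mathbf Wv$ and $G_1\mathbf W^{\top}v$. Both have $L^2$ norm at most $\varepsilon$. Hence, conditionally on the auxiliary radios,

$$\|\mathbb E\mathbf X_i^{\top}\mathbf X_i\|,\ \ \|\mathbb E\mathbf X_i\mathbf X_i^{\top}\|,\ \ \|\mathbb E\mathbf X_i\|^2\ \le\ \frac{C\varepsilon^2}{wM}.$$

Furthermore,

$$\|\mathbf X_i\|\le2t(a_i)u(a_i)+\big|(\mathsf T-\mathsf T_M)|G|\,(a_i)\big|.$$

The retention rule and the first inequality of (16) imply

$$t(a)u(a)\le Q\varepsilon/\sqrt w+\big|\hat u(a)-\mathbb E[\hat u(a)\mid a]\big|.$$

Bound the squared maximum of each random term by its sum of squares. Then (12) and (16) give

$$\mathbb E\max_i\|\mathbf X_i\|^2\le C\Big(\frac{Q^2\varepsilon^2}w+\varepsilon^2+\frac{K\varepsilon^2}{wM}\Big)\le\frac{CQ^2\varepsilon^2}w.$$

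By (15), the centered average of the $\mathbf X_i$ has expected squared norm at most $C\lambda^2Q^2\varepsilon^2/(wK^2)$. Assign it to $\mathbf Z$.

*4) Double sum.* Given all the $b$-objects, the row sums $\sum_{i'}\mathbf D_{ii'}$ are independent and centered. Given the object of $a_i$, the terms in row $i$ are independent and centered. Two applications of (15) yield

$$\mathbb E\Big\|K^{-2}\sum_{i,i'}\mathbf D_{ii'}\Big\|^2\le C\lambda^4\varepsilon^2/K^2.$$

Assign this term to $\mathbf Z$ as well. Since $Q\ge\lambda$ and $w\le1$, adding the contributions proves the lemma. ■
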